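# What Metropolis Rejects, Diagnostics Cannot See

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsui Smola (2026) proved that a finite checklist of diagnostics cannot certify convergence, by constructing a chain that passes the checklist at every time without reaching its target. That chain moves by drawing exactly from the target. We prove the impossibility for standard Metropolis–Hastings samplers. In dimension at least two, it holds for random-walk and Langevin proposals on bounded domains whenever the rejection probability $r$ is nonconstant, for Langevin proposals on targets with lighter than Gaussian tails, and for independence samplers. Every finite checklist admits a warm start whose readings are exactly correct at all times, although the chain is never stationary. When $\nabla r\ne0$ almost everywhere, the minimax undetected total variation distance from $M$-warm starts is exactly $(1-1/M)\,\mathbb E_\pi[r^t]$. In dimension one, or without rejections, one or two diagnostics can suffice.

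## 1 Introduction

A user of Markov chain Monte Carlo (MCMC) watches a few statistics during a run and trusts the output when they look stationary. Theorem 1 of Matsui Smola (2026) shows that this can fail even with exact readings. For any finite checklist, *some* ergodic chain passes at every time and is never stationary.

The chain in that proof either stays put or takes an independent draw from the target. All of its errors shrink by a common factor, so later readings repeat the information in the first one. With other samplers, each reading can impose a new constraint on the initial law. These constraints can be decisive: for a generic Gaussian random walk on a torus, two statistics read at every time certify convergence (Section 4). *Does the impossibility hold for the samplers that people run?*

We show that rejections restore it. A Metropolis–Hastings step multiplies the density error by the rejection probability $r(x)$ and adds a smoothed term. On a level set of $r$, the first operation again shrinks all errors by a common factor. In dimension at least two, a level set supports infinitely many independent errors. The main work is to control the smoothed term at all times while keeping the initial density nonnegative.

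Our contributions are as follows.

1. **Impossibility for Standard Samplers.** The sampler is fixed before the checklist is chosen, and all readings vanish exactly at all times (Section 3.1).
2. **Exact Undetected Error.** We determine the minimax undetected total variation distance, which does not vanish as the checklist grows, and the minimax geometric rate of the undetected discrepancy (Section 3.2).
3. **Limits of the Impossibility.** Examples show that neither the dimension condition nor the nonconstancy of $r$ can be dropped (Section 4).

The main text gives proof sketches. Complete proofs are in the appendices.

## 2 Background

### 2.1 Metropolis–Hastings Kernels

Let $\pi$ be a law on a standard Borel space $\mathcal X$. We consider transition kernels

$$
P(x,dy)=r(x)\,\delta_x(dy)+K(x,y)\,\pi(dy),\qquad K(x,y)=K(y,x)\ge0. \tag{1}
$$

Here $r(x)=1-\int K(x,y)\,\pi(dy)$ is the *rejection probability*. For a target density $p$ and proposal density $q(x,y)$, the Metropolis–Hastings rule gives

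$$
K(x,y)=\min\Big\{\frac{q(x,y)}{p(y)},\frac{q(y,x)}{p(x)}\Big\}.
$$

Proposals outside $\mathcal X$ are rejected. With $p\propto e^{-U}$ and step size $\sigma$, random-walk Metropolis (RWM) proposes from $N(x,\sigma^2I)$. The Metropolis-adjusted Langevin algorithm (MALA) proposes from $N(x-\sigma^2\nabla U(x)/2,\sigma^2I)$. An *independence sampler* has $q(x,y)=q(y)$.

Write $\pi_t=\pi_0P^t$ and $\langle f,g\rangle=\mathbb E_\pi[fg]$. The operator $P$ contracts $L^1(\pi)$ and is self-adjoint on $L^2(\pi)$. For $M>1$, an initial law is *$M$-warm* if $h=d\pi_0/d\pi-1$ lies in

$$
\mathcal B_M=\{h:-1\le h\le M-1\}.
$$

In that case $d\pi_t/d\pi=1+P^th$.

### 2.2 Checklists Read at Every Time

A *checklist* is a finite family $c_1,\dots,c_m\in L^1(\pi)$. Its *readings* are

$$
\mathbb E_{\pi_t}[c_i]-\mathbb E_\pi[c_i]=\langle h,P^tc_i\rangle .
$$

An initial law *passes* if every reading is zero for every $t\ge0$. A warm start therefore passes exactly when $h$ is orthogonal to

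$$
\mathcal V=\operatorname{span}\{1,\ P^tc_i: t\ge0,\ i\le m\}.
$$

We measure non-convergence by $\operatorname{TV}(\pi_t,\pi)=\sup_S|\pi_t(S)-\pi(S)|$ and by the maximum mean discrepancy (Gretton et al., 2012),

$$
\operatorname{MMD}(\pi_t,\pi)=\sup_{\|f\|_{\mathcal H}\le1}\big(\mathbb E_{\pi_t}f-\mathbb E_\pi f\big).
$$

Here $\mathcal H$ is the reproducing-kernel Hilbert space of a bounded measurable characteristic kernel, so MMD vanishes only between equal laws. The checklists of Matsui Smola (2026) are those with $c_i\in\mathcal H$.

### 2.3 Related Work

The closest result is Theorem 1 of Matsui Smola (2026). For its chain, $\mathcal V$ has dimension at most $m+1$, and counting dimensions produces a passing law. Appendix C.3 of that paper allows any sampler but only a finite horizon. In our setting $\mathcal V$ is typically infinite-dimensional and can be dense.

Asmussen et al. (1992) show that stationarity cannot be detected uniformly over a large class of chains. Brown (2026) obtains false positives for independence samplers by comparing targets that differ on a rarely proposed set. We fix both target and sampler.

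The rejection probability is known to obstruct fast convergence (Roberts and Tweedie, 1996; Brown and Jones, 2022) and to govern the essential spectrum (Atchadé and Perron, 2007; Hervé and Ledoux, 2016). We show that this obstruction can be hidden from any checklist.

In control theory, finitely many outputs can determine the state of a self-adjoint system only if its spectral multiplicity is finite (Fattorini, 1967). The operator (1) is a Friedrichs model, meaning a multiplication operator plus an integral operator (Friedrichs, 1948; Faddeev, 1964). Our intertwining map follows the stationary construction of wave operators for such models (Yafaev, 1992). The Hilbert-space theory would supply an undetected $h\in L^2(\pi)$, but $1+h$ need not be nonnegative. We carry out the construction on $L^1(\pi)$, so that duality gives a bounded $h$.

## 3 Certification Impossibility

### 3.1 Qualitative Theorem

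We use one assumption on the accepted moves and one on the rejections.

**(B1) Regular moves.** $K$ is bounded. For some $L,\kappa>0$ and all $\epsilon\in(0,1]$, the functions $K(x,\cdot)$, $x\in\mathcal X$, can be covered by $L\epsilon^{-\kappa}$ balls of radius $\epsilon$ in the supremum norm.

Every Hölder continuous $K$ on a bounded subset of $\mathbb R^d\times\mathbb R^d$ satisfies (B1).

**(B2) Diffuse rejection.** There is a Borel set $\mathcal D$ with $\pi(\mathcal D)>0$ such that, for $X\sim\pi(\cdot\mid\mathcal D)$, the variable $r(X)$ has a Lebesgue density and the conditional law of $X$ given $r(X)$ almost surely has no atoms.

Write $\rho_{\mathcal D}=\operatorname{ess\,sup}_{\mathcal D}r>0$.

**Theorem 1 (Impossibility for a fixed sampler).** *Let $P$ satisfy (B2). Suppose that it satisfies (B1) or is an independence sampler. For every finite checklist, every $M>1$ and every $\varepsilon>0$, there is a passing $M$-warm law such that, for all $t\ge0$,*

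$$
\pi_t\ne\pi\qquad\text{and}\qquad \operatorname{TV}(\pi_t,\pi)\ge\Big(1-\frac1M\Big)\mathbb E_\pi[r^t\mathbf 1_{\mathcal D}]-\varepsilon. \tag{2}
$$

*The same law satisfies*

$$
\limsup_{t\to\infty}\operatorname{MMD}(\pi_t,\pi)^{1/t}\ge\rho_{\mathcal D}. \tag{3}
$$

*Proof sketch.* We construct a linear map $W$ on $L^1(\pi)$ with $WP=rW$ on $\mathcal D$. On each level set of $r$, it differs from the identity by a term with relatively compact range. Hence a bounded sequence in $\mathcal V$ looks, on most level sets, like a sequence in a compact set. Functions that oscillate rapidly along the level sets are nearly orthogonal to it. The Hahn–Banach theorem corrects them to exactly passing errors in $\mathcal B_M$. These errors evolve almost by multiplication by $r$, which gives the bound in (2). A category argument gives the remaining claims (Appendix A.5). ∎

**Corollary 2 (Standard samplers).** *Let $d\ge2$. In each case below, Theorem 1 applies with $\mathcal D=\{\nabla r\ne0\}$ and $\rho_{\mathcal D}=\sup r$.*

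*(a) $\mathcal X$ is the torus $\mathbb T^d$ or a bounded connected open subset of $\mathbb R^d$. The density $p$ is Lipschitz and bounded away from zero, $q$ is Lipschitz, and $r$ is nonconstant. For RWM on the torus, $r$ is nonconstant for every nonuniform target.*

*(b) $P$ is MALA on $\mathbb R^d$ with any step size, and $U\in C^2$. For some $\beta>2$ and $c,C>0$, all large $x$ satisfy $|U(x)|+\|\nabla^2U(x)\|\le C|x|^\beta$ and $|\nabla U(x)|\ge c|x|^{\beta-1}$. Here $\sup r=1$.*

*(c) $P$ is an independence sampler on $\mathbb R^d$ with positive densities $p,q$ whose ratio $q/p$ is locally Lipschitz and nonconstant.*

**Implications.** Case (a) covers RWM, and covers MALA when $\nabla U$ is Lipschitz. Case (b) includes the multiwell potential $U(x)=\sum_i(x_i^2-1)^2$. For that target, all readings can be exactly correct forever while the MMD fails to decay at any geometric rate.

### 3.2 Quantitative Theorem

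*How much error remains if the checklist can be as long and as well chosen as we like?* Define

$$
d_M(t)=\inf\ \sup\ \operatorname{TV}(\pi_t,\pi),\qquad
\rho_M=\inf\ \sup\ \limsup_{t\to\infty}\operatorname{MMD}(\pi_t,\pi)^{1/t}.
$$

Each infimum is over finite checklists in $\mathcal H$, and each supremum is over passing $M$-warm laws.

**Theorem 3 (Minimax undetected error).** *Under the assumptions of Theorem 1,*

$$
\Big(1-\frac1M\Big)\mathbb E_\pi[r^t\mathbf 1_{\mathcal D}]\le d_M(t)\le\Big(1-\frac1M\Big)\mathbb E_\pi[r^t].
$$

*In particular, if $\pi(\mathcal D)=1$, then for every $t\ge0$,*

$$
d_M(t)=\Big(1-\frac1M\Big)\mathbb E_\pi[r(X)^t]. \tag{4}
$$

*Under (B1) and (B2), $\rho_{\mathcal D}\le\rho_M\le\operatorname{ess\,sup}r$. Thus $\rho_M=\sup r$ in cases (a) and (b) of Corollary 2.*

*Proof sketch.* The lower bounds are Theorem 1. A long checklist controls the part of $P^th$ that has made an accepted move, leaving $r^th$. Under (B1), only finitely many modes decay more slowly than a given rate above $\operatorname{ess\,sup}r$, and a finite checklist detects them (Appendix A.7). ∎

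The hypothesis of (4) is typical for RWM.

**Proposition 4 (Generic step sizes).** *Let $\mathcal X$ and $p$ be as in Corollary 2(a), with $\nabla p\ne0$ almost everywhere. Then RWM satisfies (4) for almost every $\sigma>0$.*

**Implications.** The quantity $\mathbb E_\pi[r^t]$ is the probability that a stationary chain rejects its first $t$ proposals. By (4), this probability is exactly what finite checklists cannot see, up to the factor $1-1/M$. At $t=0$, the value $1-1/M$ is the largest distance of *any* $M$-warm law from $\pi$. Passing at all future times therefore does not improve the worst-case bound on the initial distance.

### 3.3 Inexact Diagnostics

With a positive tolerance, the lower bound is much easier and needs neither (B1) nor (B2).

**Proposition 5 (Positive tolerances).** *Let $P$ have the form (1), with $\pi$ atomless and $r<1$ almost everywhere. For every finite checklist, $M>1$ and $\varepsilon>0$, some $M$-warm law has all readings in $[-\varepsilon,\varepsilon]$ and satisfies $\operatorname{TV}(\pi_t,\pi)\ge(1-1/M)\mathbb E_\pi[r^t]-\varepsilon$ for all $t$.*

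This covers RWM on all of $\mathbb R^d$. The next section shows that tolerance zero is a different question.

## 4 When Certification Is Possible

*Could Theorem 1 hold for every Metropolis–Hastings sampler?* It cannot, even under (B1). Say that a checklist *certifies* if $\pi$ is the only passing law, warm or not.

**Proposition 6 (Certifying checklists).**

*(a) Let $\pi$ be uniform on $\mathbb T^d$. Let $P$ be the Gaussian random walk with covariance $S$, where the entries $S_{jl}$, $j\le l$, are linearly independent over $\mathbb Q$. Then two smooth functions certify.*

*(b) Let $p$ be Lipschitz, strictly increasing and bounded away from zero on $(0,1)$. Let $P$ be the independence sampler with uniform proposals. Then the single function $c(x)=x$ certifies.*

*Proof sketch.* In (a), every nonconstant eigenspace has dimension two. In (b), $P$ can be transformed into multiplication by an injective function. In both cases the readings are the moments of a measure that determines $\pi_0$ (Appendix B). ∎

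**Implications.** Example (a) has $r\equiv0$, and example (b) has nonconstant $r$ but $d=1$. For $d\ge2$, any nonuniform Lipschitz perturbation of the target in (a), however small, leaves no finite certifying checklist.

## 5 Richer Checklists

Theorem 1 also covers three common enlargements of a checklist.

**Several chains.** Start every chain from the passing law. All expected readings then agree across chains and across time segments.

**Nonlinear summaries.** Any function of finitely many expectations, taken at any collection of times, has its stationary value.

**Sliding windows.** For a bounded statistic $F(X_t,\dots,X_{t+\ell})$, add $c(x)=\mathbb E[F(X_0,\dots,X_\ell)\mid X_0=x]$ to the checklist. By the Markov property, $F$ then has its stationary expectation at every position $t$. In particular, fix a finite partition of $\mathcal X$ and a window length. There is a start satisfying (2) for which every window of the discretized trajectory has exactly its stationary law.

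## 6 Discussion

Whether finitely many exact readings can certify convergence depends on the sampler. For the samplers of Corollary 2 they cannot, and the rejection probability measures what they miss.

The results have three limitations. First, the passing law depends on the checklist and is not explicit. Second, its error oscillates rapidly, so its MMD at a fixed time may be small for a smooth kernel; (3) concerns only the rate of decay. Third, we do not prove exact passing for RWM on all of $\mathbb R^d$, where $K$ is unbounded. Only Proposition 5 applies there, and the exact question remains open.

## A Proofs for Section 3

### A.1 Two Preliminary Facts

We also write $K$ for the integral operator, so that $Pg=rg+Kg$. The spectral measure of $P$ on $L^2(\pi)$ is $\mathsf E$. Constants $C$ may change from line to line.

**(F1)** *If $h_n\to0$ weak\* in $L^\infty(\pi)$, then $\|P^th_n-r^th_n\|_1\to0$ for each $t$.*

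Indeed, $P^th_n-r^th_n=\sum_{j<t}P^{t-1-j}K(r^jh_n)$. Since $K(x,\cdot)$ is nonnegative with integral at most one, $K(r^jh_n)\to0$ pointwise and boundedly. Now use that $P$ contracts $L^1(\pi)$.

**(F2)** *If $g\in L^2(\pi)$ has mean zero and is orthogonal to $\mathcal H$, then $g=0$.*

Otherwise $g_+\pi$ and $g_-\pi$ normalize to distinct laws with zero MMD.

### A.2 Factorizing the Moves

**Lemma 7.** *Under (B1), there are conjugate exponents $s,s'\in(1,\infty)$ and bounded measurable maps $a:\mathcal X\to\ell^{s'}$ and $b:\mathcal X\to\ell^s$ such that*

$$
K(x,y)=a(x)\cdot b(y):=\sum_ja_j(x)b_j(y).
$$

*Proof.* Put $d_K(x,x')=\sup_y|K(x,y)-K(x',y)|$. By symmetry, the functions $K(\cdot,y)$ form a totally bounded family. The supremum can therefore be restricted to a fixed countable set, so $d_K$ is measurable.

For $n\ge0$, choose a $2^{-n}$-net for $d_K$ with at most $C2^{n\kappa}$ points. Let $\xi_n(x)$ be its first point within distance $2^{-n}$ of $x$. The *cells of level $n$* are the nonempty level sets of $(\xi_{n-1},\xi_n)$, or of $\xi_0$ when $n=0$. There are at most $C2^{2n\kappa}$ of them.

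Enumerate the cells of all levels as $I_j$. If $I_j$ has level $n$ and $x\in I_j$, put

$$
a_j=2^{-n/2}\mathbf 1_{I_j},\qquad b_j=2^{n/2}\big[K(\xi_n(x),\cdot)-K(\xi_{n-1}(x),\cdot)\big],
$$

omitting the last term when $n=0$. This does not depend on the choice of $x$, and the sum $\sum_ja_j(x)b_j(y)$ telescopes to $K(x,y)$.

Each $x$ lies in one cell per level, so $\sum_j|a_j(x)|=\sum_n2^{-n/2}<\infty$. Also $\|b_j\|_\infty\le C2^{-n/2}$. For $s=4\kappa+2$, this gives $\sum_j\|b_j\|_\infty^s\le C\sum_n2^{-n}<\infty$. ∎

From now on the sequence spaces are complex. Define $Au=a(\cdot)\cdot u$ and $Bg=\mathbb E_\pi[bg]$. Then $A:\ell^s\to L^\infty(\pi)$ and $B:L^1(\pi)\to\ell^s$ are bounded, and $K=AB$.

Let $\mathcal M=\ell^s(\ell^{s'})$ be the space of matrices whose rows have $\ell^{s'}$ norms forming an $\ell^s$ sequence. By Hölder's inequality, its norm dominates the operator norm on $\ell^s$. Matrices with finitely many nonzero entries are dense in it. The map $y\mapsto b(y)\otimes a(y)$ is bounded and measurable with values in $\mathcal M$.

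### A.3 Boundary Values

We use two classical results.

- **(C1)** For a finite complex measure $\mu$ on $\mathbb R$, the Cauchy transform $\int(x-\lambda-\mathrm i\eta)^{-1}\mu(dx)$ has a finite limit as $\eta\downarrow0$ for Lebesgue-almost every $\lambda$ (see Yafaev, 1992, Chapter 1).
- **(C2)** For $Y=\ell^s$ or $Y=\ell^s(\ell^{s'})$, the Hilbert transform $H$ is of weak type $(1,1)$ on $Y$-valued functions. That is, $\operatorname{Leb}\{\|Hf\|_Y>\tau\}\le C\|f\|_{L^1(\mathbb R;Y)}/\tau$ (Benedek et al., 1962; Burkholder, 1983).

For either $Y$, for $F\in L^1(\pi;Y)$ and for $\operatorname{Im}z>0$, define

$$
\mathcal CF(z)=\int\frac{F(y)}{r(y)-z}\,\pi(dy).
$$

**Lemma 8.** *As $\eta\downarrow0$, $\mathcal CF(\lambda+\mathrm i\eta)$ converges in Lebesgue measure on $[0,1]$. The limit $\mathcal CF(\lambda)$ satisfies*

$$
\operatorname{Leb}\{\|\mathcal CF(\lambda)\|_Y>\tau\}\le C\|F\|_1/\tau. \tag{5}
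$$

*Proof.* Push $F\pi$ forward by $r$, and let $F_\eta$ be the Poisson integral of the resulting $Y$-valued measure at height $\eta$. Then $\|F_\eta\|_{L^1(\mathbb R;Y)}\le\|F\|_1$. The function $\mathcal CF(\cdot+\mathrm i\eta)$ is a fixed linear combination of $F_\eta$ and $HF_\eta$. By (C2) and Markov's inequality, it satisfies (5) uniformly in $\eta$.

Given $\delta>0$, write $F=F'+F''$, where $F'$ has finitely many nonzero coordinates and $\|F''\|_1\le\delta^2$. The transform of $F'$ converges almost everywhere by (C1). For each $\eta$, the transform of $F''$ has norm at most $\delta$ outside a set of measure $C\delta$. Hence the family is Cauchy in measure, and (5) passes to the limit. ∎

Put $T(z)=\mathcal C(b\otimes a)(z)=B(r-z)^{-1}A\in\mathcal M$, with boundary value $T(\lambda)$.

**Lemma 9.** *$I+T(\lambda)$ is invertible on $\ell^s$ for almost every $\lambda\in[0,1]$.*

*Proof.* For $\operatorname{Im}z>0$, let $T'(z)=B(P-z)^{-1}A$, with the resolvent taken in $L^2(\pi)$. Since $P-r=AB$, the resolvent identity gives $T-T'=TT'=T'T$. Therefore

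$$
G(z):=I-T'(z)=(I+T(z))^{-1}.
$$

The entries of $T'(z)$ are $\langle b_j,(P-z)^{-1}a_l\rangle$. By the spectral theorem, each is the Cauchy transform of a finite measure.

Choose $\eta_n\downarrow0$ along which $T(\lambda+\mathrm i\eta_n)\to T(\lambda)$ almost everywhere. Fix $\lambda$ for which this holds and each entry of $G_n=G(\lambda+\mathrm i\eta_n)$ is bounded in $n$. By (C1), almost every $\lambda$ qualifies.

Choose a finite matrix $T_0$ with $\|T(\lambda)-T_0\|_{\mathcal M}<1/2$, and a finite coordinate projection $\Pi$ with $T_0=\Pi T_0\Pi$. For large $n$, the operator $D_n=I+T(\lambda+\mathrm i\eta_n)-T_0$ has an inverse of norm at most two. Since $G_n=(D_n+T_0)^{-1}$,

$$
G_n\Pi=D_n^{-1}\big(\Pi-T_0\,\Pi G_n\Pi\big),\qquad G_n=\big(I-G_n\Pi\,T_0\big)D_n^{-1}.
$$

The finite matrices $\Pi G_n\Pi$ are bounded. The first identity then bounds $G_n\Pi$, and the second bounds $G_n$. So $I+T(\lambda)$ is a norm limit of operators with uniformly bounded inverses, and is invertible. ∎

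For $g\in L^1(\pi)$, define $u_g(\lambda)=(I+T(\lambda))^{-1}\mathcal C(bg)(\lambda)$. Substituting $Pg=rg+ABg$ gives

$$
\mathcal C(b\,Pg)(z)=z\,\mathcal C(bg)(z)+(I+T(z))Bg.
$$

Taking boundary values yields $u_{Pg}(\lambda)=\lambda u_g(\lambda)+Bg$ almost everywhere.

Under (B2), $r$ has a Lebesgue density on $\mathcal D$. We may therefore define, for almost every $x\in\mathcal D$,

$$
Wg(x)=g(x)-a(x)\cdot u_g(r(x)).
$$

The map $W$ is linear, and almost everywhere on $\mathcal D$,

$$
WPg=rg+a\cdot Bg-a\cdot\big(r\,u_g(r)+Bg\big)=r\,Wg. \tag{6}
$$

### A.4 The Checklist on a Level Set

Let $\nu$ be the image of $\pi|_{\mathcal D}$ under $r$. Disintegrate $\pi|_{\mathcal D}=\int\pi^\lambda\,\nu(d\lambda)$, where $\pi^\lambda$ is a law on $\mathcal D\cap\{r=\lambda\}$. Write $\langle f,g\rangle_\lambda=\int fg\,d\pi^\lambda$ and $\|g\|_\lambda=\int|g|\,d\pi^\lambda$.

Identify $\mathcal X$ with a Borel subset of $[0,1]$, and set $Z(x)=\pi^{r(x)}([0,x])$ for $x\in\mathcal D$. By (B2), $Z$ is uniform under $\pi^\lambda$ for $\nu$-almost every $\lambda$. Let $\chi$ be the $1$-periodic function equal to $M-1$ on $[0,1/M)$ and to $-1$ on $[1/M,1)$. Define

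$$
h_n=\chi(nZ)\,\mathbf 1_{\mathcal D}\in\mathcal B_M.
$$

Then $\langle h_n,h_n\rangle_\lambda=M-1$. Since $\chi$ has mean zero, $\chi(n\,\cdot)\to0$ weak\* in $L^\infty[0,1]$. Conditioning on $Z$ shows that $h_n\to0$ weak\* in $L^\infty(\pi^\lambda)$ for $\nu$-almost every $\lambda$. By dominated convergence, the same holds in $L^\infty(\pi)$.

**Lemma 10.** *Under the assumptions of Theorem 1, if $g_n\in\mathcal V$ is bounded in $L^1(\pi)$, then $\langle g_n,h_n\rangle_\lambda\to0$ in $\nu$-measure.*

*Proof.* First assume (B1). Put $c_0=1$, and let $V_\lambda$ be the complex span of $Wc_0,\dots,Wc_m$ in $L^1(\pi^\lambda)$. Each $g_n$ equals $\sum_i\varphi_{n,i}(P)c_i$ for some polynomials $\varphi_{n,i}$. By (6), $Wg_n=\sum_i\varphi_{n,i}(r)Wc_i$. So for $\nu$-almost every $\lambda$ and all $n$,

$$
g_n=a\cdot u_{g_n}(\lambda)+v_{n,\lambda}\quad\text{in }L^1(\pi^\lambda),\qquad v_{n,\lambda}\in V_\lambda. \tag{7}
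$$

Because $a$ is bounded, $\|v_{n,\lambda}\|_\lambda\le\|g_n\|_\lambda+C\|u_{g_n}(\lambda)\|$. It follows that

$$
|\langle g_n,h_n\rangle_\lambda|\le C\,\theta_n(\lambda)\,\big(\|g_n\|_\lambda+\|u_{g_n}(\lambda)\|\big), \tag{8}
$$

where

$$
\theta_n(\lambda)=\Big\|\int h_na\,d\pi^\lambda\Big\|_{\ell^{s'}}+\sup_{0\ne v\in V_\lambda}\frac{|\langle h_n,v\rangle_\lambda|}{\|v\|_\lambda}.
$$

The supremum can be taken over coefficients in $\mathbb Q+\mathrm i\mathbb Q$, so $\theta_n$ is measurable. Both terms tend to zero for $\nu$-almost every $\lambda$. For the first, approximate $a$ by simple functions in $L^1(\pi^\lambda;\ell^{s'})$ and use weak\* convergence. For the second, use $\dim V_\lambda\le m+1$.

The last factor in (8) is bounded in $\nu$-measure, uniformly in $n$. For $\|g_n\|_\lambda$, this is Markov's inequality. For $\|u_{g_n}(\lambda)\|$, it follows from (5), Lemma 9 and $\nu\ll\operatorname{Leb}$. Hence the right side of (8) tends to zero in $\nu$-measure.

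For an independence sampler, put $w=q/p$. Then $K(x,y)=\min\{w(x),w(y)\}$ and $r=1-\psi(w)$, where $\psi(\tau)=\mathbb E_\pi\min\{\tau,w\}$. The function $\psi$ is strictly increasing on $[0,\operatorname{ess\,sup}w]$. So $w$, and therefore every $Kg$, is almost everywhere a function of $r$. By induction, $P^tc_i-r^tc_i$ is a function of $r$. Thus (7) holds with $a=0$, $u_{g_n}=0$ and $V_\lambda=\operatorname{span}\{c_0,\dots,c_m\}$, and the same argument applies. ∎

### A.5 Proof of Theorem 1

Let $\mathcal N$ be the real Banach space of $h\in L^\infty(\pi)$ orthogonal to $\mathcal V$. The passing $M$-warm laws are exactly $(1+h)\pi$ with $h\in\mathcal N\cap\mathcal B_M$.

**Step 1: Duality.** For real $f\in L^1(\pi)$, set

$$
N(f)=\mathbb E_\pi\max\{(M-1)f,-f\}=\sup_{h\in\mathcal B_M}\langle h,f\rangle,\qquad
\widetilde N(f)=\inf_{g\in\mathcal V}N(f-g).
$$

Both functionals are sublinear. By Hahn–Banach, there is a linear functional dominated by $\widetilde N$ and equal to it at $h_n$. Being dominated by $N$, it is represented by some $\tilde h_n\in\mathcal B_M$. It vanishes on $\mathcal V$ because $\widetilde N$ does. Thus

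$$
\tilde h_n\in\mathcal N\cap\mathcal B_M,\qquad\langle\tilde h_n,h_n\rangle=\widetilde N(h_n).
$$

**Step 2: The correction is small on $\mathcal D$.** Choose $g_n\in\mathcal V$ with $N(h_n-g_n)\le\widetilde N(h_n)+1/n$. Let $\gamma=\min\{1,M-1\}$. Since $N\ge\gamma\|\cdot\|_1$ and $\widetilde N(h_n)\le N(h_n)$, the sequence $g_n$ is bounded in $L^1(\pi)$.

For $\delta>0$, put $\Lambda_n=\{\lambda:|\langle g_n,h_n\rangle_\lambda|\le\delta\}$. Lemma 10 gives $\nu(\Lambda_n)\to\pi(\mathcal D)$. Testing against $h_n\mathbf 1_{\Lambda_n}(r)\in\mathcal B_M$ gives

$$
N(h_n-g_n)\ge(M-1-\delta)\,\nu(\Lambda_n).
$$

As $\delta$ is arbitrary and $\langle h_n,h_n\rangle=(M-1)\pi(\mathcal D)$, we obtain $\limsup_n\langle h_n-\tilde h_n,h_n\rangle\le0$.

On $\mathcal D$, the function $h_n$ takes only the endpoint values $-1$ and $M-1$. Hence $(h_n-\tilde h_n)h_n\ge\gamma|h_n-\tilde h_n|$ there. Since $h_n=0$ off $\mathcal D$,

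$$
\|(\tilde h_n-h_n)\mathbf 1_{\mathcal D}\|_1\to0. \tag{9}
$$

**Step 3: Total variation.** Let $\pi_0^{(n)}=(1+\tilde h_n)\pi$. The function $h_n/M$ takes values in an interval of length one. For fixed $t$, (F1) and (9) give

$$
\begin{aligned}
\operatorname{TV}(\pi_t^{(n)},\pi)&\ge\tfrac1M\langle\tilde h_n,P^th_n\rangle
=\tfrac1M\langle h_n,r^th_n\rangle+o(1)\\
&=\Big(1-\frac1M\Big)\mathbb E_\pi[r^t\mathbf 1_{\mathcal D}]+o(1).
\end{aligned}\tag{10}
$$

Since $r<1$ almost everywhere on $\mathcal D$, we have $\mathbb E_\pi[r^t\mathbf 1_{\mathcal D}]\le\varepsilon/2$ for all but finitely many $t$. So for one large $n$, the inequality in (2) holds for all $t$ with $\varepsilon/2$ in place of $\varepsilon$. Fix this $n$.

**Step 4: Non-convergence at every time.** For $0\le\rho<\rho_{\mathcal D}$, define the closed subspace

$$
\mathcal N_\rho=\{h\in\mathcal N:\mathsf E(\{|\lambda|>\rho\})h=0\}.
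$$

It is proper. Otherwise every passing $M$-warm law would satisfy $\operatorname{TV}(\pi_t,\pi)\le\|P^th\|_2\le M\rho^t$. This contradicts (10) for large $t$, because $\mathbb E_\pi[r^t\mathbf 1_{\mathcal D}]^{1/t}\to\rho_{\mathcal D}$.

These subspaces increase with $\rho$, so their union is a countable union of nowhere dense sets. By Baire's theorem, its complement is dense in $\mathcal N$. For small $\delta>0$, the function $(1-\delta)\tilde h_n$ is interior to $\mathcal B_M$ in the supremum norm. We can therefore choose $h\in\mathcal N\cap\mathcal B_M$ outside every $\mathcal N_\rho$ with $\|h-\tilde h_n\|_\infty\le\varepsilon/2$.

Take $\pi_0=(1+h)\pi$. This change moves each total variation distance by at most $\varepsilon/2$, so the inequality in (2) holds. Since $h\notin\mathcal N_0$, the spectral theorem gives $P^th\ne0$ for every $t$.

**Step 5: The MMD rate.** Suppose $\operatorname{MMD}(\pi_t,\pi)=O(\rho^t)$ for some $0<\rho<\rho_{\mathcal D}$. For $f\in\mathcal H$, the signed measure $\mu_f=\langle\mathsf E(\cdot)h,f\rangle$ has moments $\langle P^th,f\rangle=O(\rho^t)$. For $|z|>1$, its Cauchy transform equals $-\sum_tz^{-t-1}\langle P^th,f\rangle$, and this series extends holomorphically to $|z|>\rho$. By Stieltjes inversion, $\mu_f$ vanishes outside $[-\rho,\rho]$.

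Therefore $h'=\mathsf E(\{|\lambda|>\rho\})h$ is orthogonal to $\mathcal H$. It has mean zero, because $h$ does and $P1=1$. By (F2), $h'=0$, contradicting $h\notin\mathcal N_\rho$. This proves (3). ∎

### A.6 Proof of Corollary 2

Suppose $r$ is locally Lipschitz and nonconstant on the connected space $\mathcal X$. Then $\mathcal D=\{\nabla r\ne0\}$ has positive measure. The coarea formula gives, for Borel $f\ge0$,

$$
\int_{\mathcal D}f\,d\pi=\int\!\!\int_{\mathcal D\cap\{r=\lambda\}}\frac{fp}{|\nabla r|}\,d\mathrm{vol}_{d-1}\,d\lambda,
$$

where $\mathrm{vol}_{d-1}$ is Hausdorff measure. Thus $\nu\ll\operatorname{Leb}$ and $\pi^\lambda\ll\mathrm{vol}_{d-1}$. The latter measure has no atoms when $d\ge2$, which proves (B2).

The function $(r-\rho_{\mathcal D})_+$ has zero gradient almost everywhere, so it is constant. As $r$ is nonconstant, this constant is zero. Hence $\rho_{\mathcal D}=\sup r$. It remains to check regularity and nonconstancy in each case.

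**(a)** The kernel $K$ is a minimum of two bounded Lipschitz functions. So (B1) holds with $\kappa=d$, and $r$ is Lipschitz. For RWM on the torus, $r=0$ at a minimizer of $p$. If $p$ is nonconstant, then $r>0$ at a maximizer.

**(b)** Put $R=\max\{|x|,|y|\}$, and assume by symmetry that $R=|x|$. For large $R$,

$$
|y-x+\sigma^2\nabla U(x)/2|\ge c\sigma^2R^{\beta-1}/2-2R\ge c'R^{\beta-1}.
$$

Since $2\beta-2>\beta>2$,

$$
K(x,y)\le q(x,y)/p(y)\le C\exp\big(-c''R^{2\beta-2}+CR^\beta\big)\le Ce^{-R^2}.
$$

The bound $K\le Ce^{-R^2}$ extends to bounded $R$ by continuity. Moreover, $\log K$ is the minimum of two $C^1$ functions whose gradients grow at most polynomially in $R$. So $K$ is globally Lipschitz, and so is $r$.

Outside a ball of radius $O(\sqrt{\log(2/\epsilon)})$, every $K(x,\cdot)$ is within $\epsilon$ of zero. Covering that ball by a grid proves (B1) with $\kappa=d+1$. Finally, $r<1$ everywhere and $r(x)\to1$ as $|x|\to\infty$.

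**(c)** As in Lemma 10, $r=1-\psi(q/p)$. The function $\psi$ is $1$-Lipschitz and strictly increasing on the range of the continuous function $q/p$. So $r$ is locally Lipschitz and nonconstant. ∎

### A.7 Proof of Theorem 3

The lower bounds follow from Theorem 1.

For the upper bound on $d_M(t)$, choose $f_1,f_2,\ldots\in\mathcal H$ dense in $\mathcal H$ for the $L^2(\pi)$ norm. By (F2), these functions and the constants span a dense subspace of $L^1(\pi)$.

For each $m$, let $e_m$ be the density error of any $M$-warm law passing $f_1,\dots,f_m$. Then $e_m\to0$ weak\*. On $[-1,M-1]$, convexity gives $x_-\le(M-1-x)/M$. By (F1), the total variation distance at time $t$ is

$$
\begin{aligned}
\mathbb E_\pi(P^te_m)_-&=\mathbb E_\pi[r^t(e_m)_-]+o(1)\\
&\le\tfrac1M\mathbb E_\pi[r^t(M-1-e_m)]+o(1)
=\Big(1-\frac1M\Big)\mathbb E_\pi[r^t]+o(1).
\end{aligned}
$$

Choosing $e_m$ within $1/m$ of the worst case proves the bound.

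For the rate, fix $\rho>\operatorname{ess\,sup}r$. Under (B1), $K$ is Hilbert–Schmidt. By Weyl's theorem on the essential spectrum, $\mathsf E(\{|\lambda|>\rho\})$ has finite rank. Let $\mathcal S$ be the mean-zero part of its range. By (F2), there are finitely many $c_i\in\mathcal H$ whose orthogonal projections span $\mathcal S$.

If $(1+h)\pi$ passes this checklist, then each measure $\langle\mathsf E(\cdot)h,c_i\rangle$ has zero moments and therefore vanishes. So $\mathsf E(\{|\lambda|>\rho\})h\in\mathcal S$ is orthogonal to every $c_i$, and equals zero. Since the reproducing kernel is bounded, $\operatorname{MMD}(\pi_t,\pi)\le C\|P^th\|_2\le CM\rho^t$. ∎

### A.8 Proofs of Propositions 4 and 5

*Proposition 4.* Let $q_\sigma$ be the Gaussian increment density, wrapped if $\mathcal X$ is the torus. The gradient of $p$ vanishes almost everywhere on each level set of $p$, so all these level sets are null. Hence

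$$
(x,\tau)\mapsto\int_{\mathcal X}q_\sigma(x-y)\min\{1,p(y)/\tau\}\,dy
$$

is $C^1$ for $\tau>0$. At a point $x$ where $\nabla p(x)$ exists and is nonzero, the chain rule gives

$$
\nabla r_\sigma(x)=-\int_{\mathcal X}\nabla q_\sigma(x-y)\min\Big\{1,\frac{p(y)}{p(x)}\Big\}dy
+\frac{\nabla p(x)}{p(x)^2}\int_{\{p<p(x)\}}q_\sigma(x-y)\,\pi(dy).
$$

This is real-analytic in $\sigma>0$. As $\sigma\to\infty$, we have $q_\sigma/q_\sigma(0)\to1$ and $\nabla q_\sigma/q_\sigma(0)\to0$ uniformly on $\mathcal X-\mathcal X$. Therefore

$$
\frac{\nabla r_\sigma(x)}{q_\sigma(0)}\to\frac{\nabla p(x)}{p(x)^2}\,\pi\{p<p(x)\}.
$$

The limit is nonzero because $x$ is not a minimizer of $p$. So $\nabla r_\sigma(x)=0$ for at most countably many $\sigma$. By Fubini's theorem, for almost every $\sigma$ we have $\nabla r_\sigma\ne0$ almost everywhere. Corollary 2(a) and Theorem 3 now give (4). ∎

*Proposition 5.* Choose $Z$ uniform under $\pi$, and put $h_n=\chi(nZ)$. Then $h_n\in\mathcal B_M$ has mean zero and tends to zero weak\*.

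For $c\in L^2(\pi)$, the spectral theorem shows that $P^{2t}c$ and $P^{2t+1}c$ converge. By density and contraction, $\{P^tc:t\ge0\}$ is relatively compact in $L^1(\pi)$ for every $c\in L^1(\pi)$. Hence $\sup_t|\langle h_n,P^tc_i\rangle|\to0$.

Since $h_n^2=M-1+(M-2)h_n$, (F1) gives, for fixed $t$ and $\pi_0=(1+h_n)\pi$,

$$
\operatorname{TV}(\pi_t,\pi)\ge\tfrac1M\langle h_n,P^th_n\rangle\to\Big(1-\frac1M\Big)\mathbb E_\pi[r^t].
$$

As $\mathbb E_\pi[r^t]\to0$, only finitely many times need checking. Any sufficiently large $n$ works. ∎

## B Proofs for Section 4

### B.1 The Random Walk on the Torus

The characters $e^{\mathrm i\,j\cdot x}$, $j\in\mathbb Z^d$, are eigenfunctions with eigenvalues $\rho_j=e^{-j^\top Sj/2}$. By rational independence, $\rho_j=\rho_{j'}$ forces $jj^\top=j'j'^\top$, and hence $j'=\pm j$.

Let $J$ contain one element of each nonzero pair $\pm j$. Choose rapidly decreasing weights $\gamma_j>0$, and define real smooth functions by

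$$
c_1+\mathrm ic_2=\sum_{j\in J}\gamma_je^{\mathrm i\,j\cdot x}.
$$

If $\pi_0$ passes, then $\sum_{j\in J}\gamma_j\,\mathbb E_{\pi_0}[e^{\mathrm i\,j\cdot X}]\,\rho_j^t=0$ for all $t$. These are the moments of a finite complex measure on $[0,1]$ with atoms at the distinct points $\rho_j$. That measure must vanish. So every nonconstant Fourier coefficient of $\pi_0$ is zero, and $\pi_0=\pi$. ∎

### B.2 The One-Dimensional Independence Sampler

We use a continuous form of the eigenvectors of Liu (1996). Put $F(y)=\pi((0,y))$. Here

$$
K(x,y)=\frac1{p(\max\{x,y\})},\qquad r(y)=\int_0^1\Big(1-\frac{p(z)}{p(y)}\Big)_+dz=y-\frac{F(y)}{p(y)}.
$$

In particular, $r$ is continuous and strictly increasing. The probability $P\mathbf 1_{(0,y)}(x)$ equals $y$ for $x<y$ and $F(y)/p(x)$ for $x\ge y$. Consequently,

$$
K(x,y)-\frac{P\mathbf 1_{(0,y)}(x)}{F(y)}=-\frac{r(y)}{F(y)}\,\mathbf 1_{\{x<y\}}. \tag{11}
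$$

For measurable $f$ with $f/F$ bounded, define

$$
\mathcal Lf(x)=f(x)-\int_x^1\frac{f(y)}{F(y)}\,\pi(dy).
$$

Multiplying (11) by $f(y)$ and integrating against $\pi$ gives $P\mathcal Lf=\mathcal L(rf)$.

Let $g(y)=\mathbb E_\pi[X\mid X<y]$ and $f(y)=y-g(y)$. Then $0<f(y)<y$, so $f/F$ is bounded. Since $g'=fp/F$, we have $\mathcal Lf(x)=x-\mathbb E_\pi X$. For any initial law, Fubini's theorem now expresses the reading at time $t$ as

$$
\int\mathcal L(r^tf)\,d\pi_0=\int r^tf\,d\tau,\qquad
\tau(dy)=\pi_0(dy)-\frac{F_0(y)}{F(y)}\,\pi(dy),
$$

where $F_0(y)=\pi_0((0,y))$ and $f\tau$ is a finite signed measure.

If all readings vanish, the image of $f\tau$ under $r$ has zero moments and is zero. Since $r$ is injective and $f>0$, we get $\tau=0$ on $(0,1)$. Thus $F_0$ is locally absolutely continuous, with $F_0'=F_0F'/F$ almost everywhere. So $F_0/F$ is constant, and letting $y\uparrow1$ gives $\pi_0=\pi$. ∎
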